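# On the number of function values needed to certify a smooth global minimum

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many function values are needed to find a point guaranteed to be $\epsilon$-optimal, given a bound $L$ on the norm of the Hessian. The objective function $f$ is twice continuously differentiable on the $d$-dimensional unit cube. Its global minimizers are assumed to be interior, but may be degenerate or non-isolated. For fixed $f$ and $\epsilon\downarrow0$, we show that the answer is an explicit weighted integral, up to a factor polynomial in $d$. The upper bound is attained by a deterministic algorithm. The lower bound holds for all algorithms, including randomized ones, if the Hessian norm at the minimizers is below $L$; its constant depends on that margin but not on $d$. For a unique nondegenerate minimizer with Hessian eigenvalues $\theta_i<L$, the cost per digit is $\prod_i\sqrt{(L+\theta_i)/(2\theta_i)}$, up to such factors.

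**Keywords** Global optimization · Information complexity · Error certificate · Rectangular partition · Curse of dimension

## 1 Introduction

The effort that an adaptive global optimization algorithm spends on a particular function can often be expressed by an integral. Calvin, Gimbutienė, Phillips and Žilinskas [1], extending the bivariate analysis in [2], studied a rectangular partition algorithm on $A=[0,1]^d$, $d\ge2$, by means of

$$\mathcal I_f(\epsilon)=\int_A\frac{dx}{(f(x)-f^*+\epsilon)^{d/2}},$$

where $f^*$ is the global minimum. For a unique nondegenerate interior minimizer and small $\epsilon$, they report that on the order of $d^{d+3}\log^2(1/\epsilon)$ values suffice, with a constant involving the Hessian determinant. In this paper we ask which part of this dependence on the dimension and the Hessian belongs to the problem itself.

No lower bound for a single function is possible unless the algorithm must justify its answer, since it might guess the minimizer. We therefore supply a bound $L$ on the seminorm used in the error analysis of [1]. Let

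$$F_L=\{f\in C^2(A):\ \|D^2f(x)\|\le L\ \text{ for all }x\in A\},$$

where $\|\cdot\|$ is the spectral norm. An algorithm *certifies* accuracy $\epsilon$ if for every $f\in F_L$ it stops and returns $\hat x$ with $f(\hat x)\le f^*+\epsilon$. This differs from the task in [1], where $L$ is not supplied and no guarantee is returned.

Let $\omega_d$ be the volume of the unit ball, and define

$$\mathcal J_f(\epsilon)=\frac1{2^d\omega_d}\int_A\frac{\det\big(LI+D^2f(x)\big)^{1/2}}{(f(x)-f^*+\epsilon)^{d/2}}\,dx .\tag{1}$$

Suppose that all global minimizers of $f$ are interior. Our main result is that, for small $\epsilon$, the cost of certification lies between

$$c\,\mathcal J_f(\epsilon)\qquad\text{and}\qquad 9d(d+1)\log(80d)\,\mathcal J_f(\epsilon).$$

Here $c$ depends only on $\theta/L$, where $\theta$ is the largest Hessian norm at a minimizer, and $c>0$ if $\theta<L$. The weight in (1) cannot be replaced by a constant, because at a minimizer it ranges from $L^{d/2}$ to $(2L)^{d/2}$.

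The closest earlier results concern Lipschitz functions, for which covering methods go back to [3, 4]. Hansen, Jaumard and Lu [5] described the univariate cost by an integral. Bachoc, Cesari and Gerchinovitz [6] extended this to all dimensions up to a logarithmic factor, which Zhao [7] removed. These bounds are nonasymptotic, but for exact function values their upper and lower constants differ by a factor exponential in $d$.

For smooth functions, work on the cluster problem [8–10] estimates the number of boxes that branch and bound generates near a minimizer. It does not give lower bounds for arbitrary algorithms. We know of no earlier result that determines the exponential dependence on $d$ for individual functions in $F_L$.

Several of our tools are known. The exclusion inequality is a case of the condition of Wells [11], and upper and lower curvature bounds were combined in covering methods by Baritompa and Cutler [12]. Our alternative functions use the convex envelope construction of Azagra, Le Gruyer and Mudarra [13]. The random covering argument is due to Rogers [14], in the form used in [15]. Averaging over the location of the alternative follows Zhao [7]. The new step is to transform both the sufficient and the necessary condition for certification into covering conditions for one family of sets. Under the density in (1), the mass of these sets has bounds that do not depend on $d$.

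We count function values only. The algorithm solves a large covering problem and has a very large parameter, so it is not proposed for practical use. Examples are given in the last section.

## 2 The algorithm

Replacing $f$ and $\epsilon$ by $f/L$ and $\epsilon/L$ leaves (1) unchanged. We therefore take $L=1$ in the algorithm and in all proofs.

The algorithm first builds a model of $f$ on a rectangular partition. It then uses the model to plan a small certificate, and checks that certificate with new function values.

Write $B(x,r)$ for the closed Euclidean ball; a ball with negative squared radius is empty. Set

$$\gamma=\frac1{4d},\qquad a=2+\sqrt d,$$

and fix an integer $K\ge2$ with $\log K\ge(6a)^d\omega_d$. A *cell of level $k$* is a closed cube of the uniform partition of $A$ with side $h_k=K^{-k}$. For a cell $R$, let $P_R$ be the tensor product quadratic interpolant of $f$ on the regular $3^d$-point grid of $R$.

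For $\epsilon<1/e$, let $k_0$ and $k_1$ be the largest integers with

$$K^{dk_0}\le\sqrt{\log(1/\epsilon)},\qquad h_{k_1+1}^2\ge\epsilon .$$

If $\epsilon\ge1/e$ or $k_1<k_0$, only step 5 is performed. Otherwise the steps are as follows.

1. Let $\mathcal C_{k_0}$ consist of all cells of level $k_0$. For $k=k_0,\dots,k_1$, compute $P_R$ for all $R\in\mathcal C_k$, and set $m_k=\min_{R\in\mathcal C_k}\min_RP_R$. If $k<k_1$, let $\mathcal C_{k+1}$ consist of the cells $R'\subset R\in\mathcal C_k$ of level $k+1$ with
$$\min_{R'}P_R\le m_k+h_{k+2}^2 .$$
For $x\in A$, let $R(x)$ be a cell of highest level in $\bigcup_k\mathcal C_k$ that contains $x$. Put $\hat f(x)=P_{R(x)}(x)$ and $\hat g(x)=\nabla P_{R(x)}(x)$.

2. Evaluate $f$ at a point $\hat x$ where $m_{k_1}$ is attained, and set $m=f(\hat x)-\epsilon$. Let $X$ be the union of the cells of level $k_0$ that have a vertex value below $m+dh_{k_0}^2/8$. If $X$ meets the boundary of $A$, go to step 5.

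3. For $y\in A$ define the predicted ball
$$\hat B(y)=B\big(y+\hat g(y),(1-\gamma)\hat r(y)\big),\qquad \hat r(y)^2=4(\hat f(y)-m)+2|\hat g(y)|^2 .$$
Choose a finite set $Y\subset A$ of least cardinality with $X\subset\bigcup_{y\in Y}\hat B(y)\subset A$. If there is none, go to step 5.

4. For each $y\in Y$, use $d+1$ values to obtain $f(y)$ and the vector $\tilde g(y)$ of one-sided difference quotients with step $\epsilon^2$, taken inside $A$. Set
$$\tilde B(y)=B\big(y+\tilde g(y),\tilde r(y)\big),\qquad \tilde r(y)^2=4(f(y)-m)+2|\tilde g(y)|^2-2d\epsilon^2 .$$
If these balls cover $X$ and their centers lie in $A$, return $\hat x$ and stop.

5. Evaluate $f$ at the vertices of a uniform partition with side at most $\sqrt{8\epsilon/d}$, and return the best vertex.

Let $X^*$ be the set of global minimizers of $f$. Let $\hat F_L$ be the set of $f\in F_L$ for which $X^*$ lies in the interior of $A$. For such $f$ define

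$$\theta=\max_{x\in X^*}\|D^2f(x)\|,\qquad \sigma=\Big(\frac{2\theta}{L+\theta}\Big)^{1/2}\le1 .$$

**Theorem 1** *The algorithm above certifies accuracy $\epsilon$ on $F_L$. Moreover, the following hold for every $f\in\hat F_L$.*

*(a) There is $\epsilon_0=\epsilon_0(f,L)>0$ such that for $\epsilon\le\epsilon_0$ the number of values it uses satisfies*

$$N\le9d(d+1)\log(80d)\,\mathcal J_f(\epsilon).$$

*(b) Suppose that $\theta<L$ and $0\le\alpha<1$. For each $\epsilon$, consider any algorithm, possibly randomized and designed for $f$. Assume that on every function in $F_L$ it stops almost surely and returns an $\epsilon$-optimal point with probability at least $1-\alpha$. Then the number $N$ of values it uses on $f$ satisfies*

$$\liminf_{\epsilon\downarrow0}\frac{\mathbf EN}{\mathcal J_f(\epsilon)}\ge(1-\alpha)(1-\sigma).$$

**Corollary 1** *Suppose that $f\in\hat F_L$ has a unique global minimizer, with Hessian eigenvalues $0<\theta_i<L$, and let*

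$$\mathcal D=\prod_{i=1}^d\Big(\frac{L+\theta_i}{2\theta_i}\Big)^{1/2}.$$

*As $\epsilon\downarrow0$, every certifying algorithm uses at least $\big(\tfrac d2(1-\sigma)-o(1)\big)\mathcal D\log(1/\epsilon)$ values on $f$. The algorithm above uses at most $\big(\tfrac92d^2(d+1)\log(80d)+o(1)\big)\mathcal D\log(1/\epsilon)$ values.*

If each evaluation also returns the gradient, the proof of (b) is unchanged, and the factor $d+1$ in (a) can be omitted.

No positive multiple of $\mathcal J_f$ is a lower bound for all $f$ with $\theta=L$. Take $f(x)=\frac L2|x-x^*|^2$ with $x^*$ interior, and let $f_1\in F_L$ agree with $f$ at $x^*$ and at the vertices of $A$. Then $f_1-f$ is concave, nonnegative, and zero at an interior point, so $f_1=f$. Thus $2^d+1$ values certify every accuracy, although $\mathcal J_f(\epsilon)\to\infty$.

## 3 Interpolation and exclusion bounds

**Lemma 1** *Let $f\in F_1$. There is a nondecreasing function $\eta$, with $\eta(h)\to0$ as $h\downarrow0$, such that on every axis-parallel cube $R\subset A$ of side $h$,*

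$$f\ge\min_{v\text{ vertex of }R}f(v)-dh^2/8,\tag{2}$$

$$|f-P_R|\le\eta(h)h^2,\qquad|\nabla f-\nabla P_R|\le\eta(h)h.\tag{3}$$

*Proof* Inequality (2) follows from the bound $dh^2/8$ on the multilinear interpolation error; see [16] or [1, Lemma 1].

For (3), subtract the quadratic Taylor polynomial at the center of $R$, which the interpolation reproduces. By uniform continuity of $D^2f$, the remainder is $o(h^2)$ and its gradient is $o(h)$, uniformly in $R$. After rescaling to the unit cube, interpolation is a fixed bounded operator from the supremum norm to the $C^1$ norm. □

**Lemma 2** *Let $f\in F_1$ and $y\in A$. Suppose that each component of $g-\nabla f(y)$ is at most $\zeta$ in absolute value, and that $z=y+g\in A$. If $x\in A$ and $\nabla f(x)=0$, then*

$$f(x)\ge f(y)+\tfrac12|g|^2-\tfrac14|x-z|^2-d\zeta .$$

*Proof* Let $v=(x+z)/2\in A$. Taylor's theorem at $x$ and at $y$ gives

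$$f(x)+\tfrac12|v-x|^2\ge f(v)\ge f(y)+\langle g,v-y\rangle-\tfrac12|v-y|^2-d\zeta .$$

The right side equals $f(y)+\frac12|g|^2-\frac12|v-z|^2-d\zeta$. □

For the rest of this section fix $f\in\hat F_1$. Let $U_\delta$ be the closed $\delta$-neighborhood of $X^*$, and define

$$u(x)=f(x)-f^*+\epsilon,\qquad\rho(x)=2\sqrt{u(x)},\qquad G_x=(I+D^2f(x))^{1/2},\qquad \mu(dx)=\frac{\det G_x}{\omega_d\,\rho(x)^d}\,dx .$$

Then $\mu(A)=\mathcal J_f(\epsilon)$, which we abbreviate to $\mathcal J$. On $X^*$ the Hessian is positive semidefinite, so $G_x\succeq I$ there. Also $u(x)\le\epsilon+\frac12|x-x^*|^2$ for $x^*\in X^*$, and $u$ is bounded away from zero outside $U_\delta$. Hence, as $\epsilon\downarrow0$ with $\delta$ small and fixed,

$$\liminf\frac{\mathcal J}{\log(1/\epsilon)}>0,\qquad\mu(U_\delta)=\mathcal J-O(1),\qquad\mathcal I_f(\epsilon)\le(1+o(1))\,2^d\omega_d\,\mathcal J.\tag{4}$$

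In statements about a point near $X^*$, the symbols $o$ and $O$ refer to the limit in which both $\epsilon$ and the distance of that point from $X^*$ tend to zero. They are uniform in the point, but may depend on $f$, $d$ and fixed parameters.

We repeatedly use one form of Taylor's theorem. At distance $O(\rho(x))$ from $x$, the value, gradient and Hessian of $f$ differ from those of its quadratic Taylor polynomial at $x$ by $o(\rho(x)^2)$, $o(\rho(x))$ and $o(1)$, respectively.

**Lemma 3** *Near $X^*$ we have $|G_x^{-1}\nabla\rho(x)|\le\sigma+o(1)$. In particular, $|\nabla\rho|\le2$ and $|\nabla f|\le\rho$ in a neighborhood of $X^*$.*

*Proof* Fix $\sigma_1>\sigma$, and put $\lambda=2/\sigma_1^2$ and $v=G_x^{-1}\nabla f(x)$. The eigenvalues of $G_x^{-1}D^2f(x)G_x^{-1}$ are at most $\theta/(1+\theta)+o(1)=\sigma^2/2+o(1)$. For $x$ close to $X^*$, Taylor's theorem therefore gives

$$f^*\le f(x-\lambda G_x^{-1}v)\le f(x)-\lambda|v|^2+\tfrac14\lambda^2\sigma_1^2|v|^2=f(x)-|v|^2/\sigma_1^2 .$$

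Thus $|v|\le\sigma_1\sqrt{u(x)}$. The claims follow from $\nabla\rho=\nabla f/\sqrt u$ and $\|G_x\|\le\sqrt2$. □

The next lemma, proved in Appendix A, is used in both parts of Theorem 1.

**Lemma 4** *Let $t>0$ and $t\sigma<1$. There is $\delta_1>0$ such that the sets*

$$S_t(p)=\{w\in B(p,\delta_1):\ |G_p(w-p)|\le t\rho(w)\}$$

*have the following properties for $p$ near $X^*$ and small $\epsilon$. Every $w\in S_t(p)$ satisfies $\rho(p)/2\le\rho(w)=O(\rho(p))$ and $|w-p|=O(\rho(p))$. Furthermore,*

$$\frac{t^d}{1+t\sigma}-o(1)\le\mu(S_t(p))\le\frac{t^d}{1-t\sigma}+o(1).$$

The density of $\mu$ can vary over $S_t(p)$ by a factor exponential in $d$. No such factor appears in the lemma because the radius is evaluated at $w$ and not at $p$.

## 4 Proof of Theorem 1

We first outline the argument. Lemma 5 shows that step 1 learns $f$ with vanishing relative error, at a cost of at most $\mathcal J$. Lemma 6 shows that a small certificate exists, by choosing points that meet the sets $S_t(p)$ with $t<1$. Lemma 7 shows that every certificate yields a covering by the sets $S_t(p)$ with $t>1$. In all three lemmas $f\in\hat F_1$, and their proofs are in Appendix B.

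**Lemma 5** *For small $\epsilon$, steps 1 and 2 use at most $\mathcal J$ values. As $\epsilon\downarrow0$ we have $f(\hat x)-f^*=o(\epsilon)$ and, uniformly on $A$,*

$$|\hat f-f|=o(u),\qquad|\hat g-\nabla f|=o(\sqrt u).$$

The exact versions of the centers and radii in steps 3 and 4 are

$$z(y)=y+\nabla f(y),\qquad r(y)=\big(4u(y)+2|\nabla f(y)|^2\big)^{1/2}.$$

**Lemma 6** *There is $\delta>0$ such that for every small $\epsilon$ there is a set $Y_0\subset A$ with*

$$|Y_0|\le(8d\log(80d)+1)\mathcal J+1,\qquad U_\delta\subset\bigcup_{y\in Y_0}B\big(z(y),(1-2\gamma)r(y)\big),$$

*and $B(z(y),r(y))\subset A$ for all $y\in Y_0$.*

Define

$$\psi(y)=y-\big(I+(I-D^2f(y))^{1/2}\big)^{-1}\nabla f(y).$$

This map is continuous and fixes every point of $X^*$.

**Lemma 7** *Let $\theta<1$, $t>1$ and $t\sigma<1$. For $w$ sufficiently near $X^*$ and $\epsilon$ sufficiently small, there are $f_w\in F_1$ and a compact set $E_w\subset B(w,O(\rho(w)))$ such that*

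1. *$f_w=f$ outside $E_w$, and $\min f_w<f^*-\epsilon$;*
2. *$w\in S_t(\psi(y))$ for every $y\in E_w$.*

We now prove the theorem, beginning with correctness on $F_1$. Step 5 returns an $\epsilon$-optimal point by (2). Suppose that the algorithm stops in step 4 and that $f^*<m$. By (2), a global minimizer lies in $X$. It is therefore interior and stationary, and it belongs to some $\tilde B(y)$. Lemma 2 with $\zeta=\epsilon^2/2$ gives $f^*\ge m$, a contradiction. Hence $f(\hat x)=m+\epsilon\le f^*+\epsilon$.

For part (a), note that $k_0\to\infty$ as $\epsilon\downarrow0$, and that eventually $k_0<k_1$. Each cell of $X$ has diameter $o(1)$ and a vertex value $f^*+o(1)$. So for small $\epsilon$ the set $X$ avoids the boundary of $A$ and lies in the set $U_\delta$ of Lemma 6.

The number $r(y)$ is the Euclidean norm of $(2\sqrt{u(y)},\sqrt2\,\nabla f(y))$. By Lemma 5, the radii $\hat r(y)$ and $\tilde r(y)$ therefore equal $(1+o(1))r(y)$, and both centers equal $z(y)+o(r(y))$, uniformly on $A$. Thus for small $\epsilon$ and all $y\in A$,

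$$B\big(z(y),(1-2\gamma)r(y)\big)\subset\hat B(y)\subset\tilde B(y)\cap B(z(y),r(y)),\qquad y+\tilde g(y)\in\hat B(y).$$

It follows that $Y_0$ is admissible in step 3, so $|Y|\le|Y_0|$. It also follows that the test in step 4 succeeds for every admissible $Y$. Since $\mathcal J\ge1$ eventually,

$$N\le\mathcal J+(d+1)|Y_0|\le(d+1)(8d\log(80d)+3)\mathcal J\le9d(d+1)\log(80d)\,\mathcal J .$$

For part (b), fix $t>1$ with $t\sigma<1$, and fix $\beta>t^d/(1-t\sigma)$. By Lemma 4 there is $\delta'>0$ such that $\mu(S_t(\psi(y)))\le\beta$ for $y\in U_{\delta'}$ and small $\epsilon$. Choose $\delta>0$ so that, for small $\epsilon$, Lemma 7 applies to every $w\in U_\delta$ and gives $E_w\subset U_{\delta'}$.

Run the given algorithm on $f$, and let $Z$ consist of its evaluation points and its output. If $Z$ misses $E_w$, then the run on $f_w$ with the same random choices is identical. That run fails, because its output has value at least $f^*>\min f_w+\epsilon$. Hence $Z$ meets $E_w$ with probability at least $1-\alpha$. By Lemma 7, for every $w\in U_\delta$,

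$$\mathbf P\big\{w\in S_t(\psi(y))\text{ for some }y\in Z\cap U_{\delta'}\big\}\ge1-\alpha .$$

Integration with respect to $\mu$ gives

$$(1-\alpha)\mu(U_\delta)\le\mathbf E\sum_{y\in Z\cap U_{\delta'}}\mu\big(S_t(\psi(y))\big)\le\beta\,(\mathbf EN+1).$$

By (4), $\liminf\mathbf EN/\mathcal J\ge(1-\alpha)/\beta$. Letting $t\downarrow1$ and $\beta\downarrow1/(1-\sigma)$ finishes the proof of Theorem 1. □

For Corollary 1 we use [1, Lemma 2], which states that for a unique nondegenerate interior minimizer

$$\frac{\mathcal I_f(\epsilon)}{\log(1/\epsilon)}\to\frac d2\,2^{d/2}\omega_d\prod_i\theta_i^{-1/2}.$$

The weight in (1) is continuous, and the integral outside any neighborhood of the minimizer stays bounded. Hence $\mathcal J_f(\epsilon)\sim\frac d2\mathcal D\log(1/\epsilon)$, and Theorem 1 applies. □

## 5 Examples

We return to general $L$. The examples are evaluations of (1); no numerical experiments were performed.

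*A nondegenerate minimizer.* In Corollary 1 suppose that $\theta\le(1-1/d)L$. Then $1-\sigma\ge1/(4d)$. The optimal asymptotic cost per unit of $\log(1/\epsilon)$ therefore lies between $\mathcal D/8$ and $O(d^3\log d)\,\mathcal D$. We also have

$$\sqrt{L/\theta_i}\le\frac{L+\theta_i}{2\theta_i}\le L/\theta_i .$$

So along a sequence of such problems, this cost is polynomial in $d$ if and only if $L^d/\det D^2f(x^*)$ is polynomially bounded in $d$. If all $\theta_i=L/2$, the cost is $(3/2)^{d/2}$ up to polynomial factors.

*The test function of [1].* The effect of dimension was illustrated in [1] with

$$f(x)=\sum_{i=1}^dx_i^2-\cos\pi x_1-\cos\pi x_2,\qquad x\in[-2,2]^d .$$

Its Hessian norm is at most $2+\pi^2<12$, and rescaling the domain does not change $\mathcal D$. For $L=12$,

$$\mathcal D=\frac{14+\pi^2}{4+2\pi^2}\Big(\frac72\Big)^{(d-2)/2}.$$

The optimal cost per certified digit thus grows exponentially in $d$ with base exactly $\sqrt{7/2}\approx1.87$.

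*A manifold of minimizers.* Let $X^*$ be a smooth compact $k$-dimensional manifold without boundary in the interior of $A$, where $1\le k<d$. Suppose that the Hessian has $d-k$ positive eigenvalues $\theta_i(x)$ at each $x\in X^*$. Use normal coordinates scaled by $\sqrt\epsilon$, together with $\int_{\mathbb R^{d-k}}(1+|v|^2)^{-d/2}dv=d\omega_d/(k\omega_k)$. Dominated convergence gives

$$\mathcal J_f(\epsilon)\sim\frac d{k\omega_k}\Big(\frac L{4\epsilon}\Big)^{k/2}\int_{X^*}\prod_{i=1}^{d-k}\Big(\frac{L+\theta_i(x)}{2\theta_i(x)}\Big)^{1/2}d\mathcal H^k(x),$$

where $\mathcal H^k$ is surface measure.

*A flat minimum.* Let $X^*$ be an interior axis-parallel cube of volume $V$. Then $\mathcal J_f(\epsilon)\sim V(L/4\epsilon)^{d/2}/\omega_d$.

On a hyper-rectangle inside $X^*$ with sides $\ell_i$, the multilinear bound of [1, Lemma 1] certifies accuracy $\epsilon$ only if $\frac L8\sum\ell_i^2\le\epsilon$. The volume of the hyper-rectangle is then at most $(8\epsilon/Ld)^{d/2}$. The number of such pieces needed to partition $X^*$ exceeds $\mathcal J_f(\epsilon)$, as $\epsilon\downarrow0$, by a factor of at least

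$$\omega_d(d/2)^{d/2}\sim\frac{(\pi e)^{d/2}}{\sqrt{\pi d}}\qquad(d\to\infty).$$

Certification by multilinear interpolation is therefore exponentially far from optimal here.

In the same example, $\psi(y)=y$ and $G_y=I$ on $X^*$. By Lemma 7, the points used by a deterministic certifying algorithm must cover any smaller concentric cube with balls of radius $(1+o(1))\,2\sqrt{\epsilon/L}$. Every covering of $\mathbb R^d$ by equal balls has density at least $c_0d$, for an absolute constant $c_0>0$ [17]. Extending the covering periodically gives $\liminf N/\mathcal J_f(\epsilon)\ge c_0d$. The best possible factor in Theorem 1(a) thus has order between $d$ and $d^2\log d$, and we have not determined it.

## Appendix A

Here we prove Lemma 4. Fix $\sigma_1\in(\sigma,1/t)$. By Lemma 3 and the continuity of $G$, we can choose $\delta_1$ so that $U_{2\delta_1}\subset A$ and

$$|G_p^{-1}\nabla\rho(w)|\le\sigma_1\qquad\text{for }p\in U_{\delta_1},\ w\in B(p,\delta_1).$$

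For $w\in S_t(p)$ this gives $|\rho(w)-\rho(p)|\le\sigma_1|G_p(w-p)|\le t\sigma_1\rho(w)$. Hence

$$\rho(p)/2\le\rho(w)\le\rho(p)/(1-t\sigma_1),\qquad|w-p|=O(\rho(p)).$$

In particular, $\det G_w=(1+o(1))\det G_p$ on $S_t(p)$.

For a unit vector $v$ put $\varrho(s)=\rho(p+sG_p^{-1}v)$. While this ray stays in $B(p,\delta_1)$, the function $s-t\varrho(s)$ has derivative at least $1-t\sigma_1$. It therefore has exactly one zero $s_0=O(\rho(p))$, and the ray meets $S_t(p)$ in the interval $[0,s_0]$. On this interval $|\varrho'|\le\sigma+o(1)$ by Lemma 3.

The function $\tau(s)=s/\varrho(s)$ satisfies $\tau'=(1-\tau\varrho')/\varrho>0$ on $[0,s_0]$, and it increases from $0$ to $t$. Consequently

$$\int_0^{s_0}\frac{s^{d-1}}{\varrho(s)^d}\,ds=\int_0^t\frac{\tau^{d-1}\,d\tau}{1-\tau\varrho'(s(\tau))}\in\frac{t^d}d\Big[\frac1{1+t\sigma}-o(1),\ \frac1{1-t\sigma}+o(1)\Big].$$

In the coordinates $w=p+sG_p^{-1}v$ we have $\det G_p\,dw=s^{d-1}ds\,dv$. Integrating over the unit sphere, whose area is $d\omega_d$, and dividing by $\omega_d$ proves the lemma. □

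## Appendix B

**Proof of Lemma 5** Write $\eta=\eta(h_{k_0})$, which tends to zero with $\epsilon$. Assume that $4\eta K^4\le1$, so that $2\eta h_k^2\le h_{k+2}^2/2$.

Fix $x^*\in X^*$. If $x^*\in R\in\mathcal C_k$, then (3) gives

$$|m_k-f^*|\le\eta h_k^2,\qquad P_R(x^*)\le m_k+2\eta h_k^2 .\tag{5}$$

For $k<k_1$, a subcell containing $x^*$ is therefore retained. By induction, (5) holds at every level. Since $h_{k_1+2}^2<\epsilon$, we obtain

$$f(\hat x)-f^*\le2\eta h_{k_1}^2\le2\eta K^4\epsilon .$$

Let $R(x)$ have level $k$. If $k<k_1$, then its subcells containing $x$ were rejected, so

$$f(x)-f^*\ge h_{k+2}^2-2\eta h_k^2\ge h_{k+2}^2/2 .$$

If $k=k_1$, then $u(x)\ge\epsilon>h_{k+2}^2$. In both cases $h_k^2\le2K^4u(x)$, and (3) gives the estimates for $\hat f$ and $\hat g$.

It remains to count the cells. Let $k_0<k\le k_1$ and $R\in\mathcal C_k$. By the retention rule and (5), $R$ contains a point $p$ with

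$$u(p)\le h_{k+1}^2+2\eta h_{k-1}^2+\epsilon\le4h_{k+1}^2 .$$

These points approach $X^*$ uniformly as $\epsilon\downarrow0$. Lemma 3 thus gives $|\nabla f(p)|\le2\sqrt{u(p)}$, and Taylor's theorem gives $u(x)\le(\sqrt{u(p)}+|x-p|)^2$.

For $h_{k+1}\le s\le h_k$, the cell $R$ contains a cube of side $s$ that contains $p$. On that cube $u\le a^2s^2$. Hence $\operatorname{vol}\{u\le a^2s^2\}\ge|\mathcal C_k|s^d$, and

$$\mathcal I_f(\epsilon)=\frac d{a^d}\int_0^\infty\operatorname{vol}\{u\le a^2s^2\}\frac{ds}{s^{d+1}}\ge\frac{d\log K}{a^d}\sum_{k=k_0+1}^{k_1}|\mathcal C_k| .$$

By (4) and the choice of $K$, the number of values used is at most

$$1+3^d\sqrt{\log(1/\epsilon)}+(1+o(1))\frac{(6a)^d\omega_d}{d\log K}\,\mathcal J\le\Big(\frac1d+o(1)\Big)\mathcal J .\qquad\square$$

**Proof of Lemma 6** Take $t=1-4\gamma=1-1/d$. Then $t\sigma<1$ and $t^d\ge1/4$. Lemma 4 gives $\mu(S_t(p))\ge1/8$ for $p$ near $X^*$ and small $\epsilon$.

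Near $X^*$ define

$$\phi(x)=x-(G_x+G_x^2)^{-1}\nabla f(x).$$

Recall that $D^2f(x)=G_x^2-I$ and $|\nabla f|\le\rho$. Taylor's theorem gives

$$\nabla f(\phi(x))=G_x^{-1}\nabla f(x)+o(\rho(x)),\qquad f(\phi(x))=f(x)-\tfrac12|G_x^{-1}\nabla f(x)|^2+o(\rho(x)^2).\tag{6}$$

It follows that

$$r(\phi(x))=(1+o(1))\rho(x),\qquad z(\phi(x))=x+(I+G_x)^{-1}\nabla f(x)+o(\rho(x)).\tag{7}$$

Let $p=\phi(x)$. From (6) and Lemma 3,

$$\big(\tfrac12-o(1)\big)u(x)\le u(p)\le(1+o(1))u(x),\qquad x=p+(I+G_p)^{-1}\nabla f(p)+o(\rho(x)).$$

If $w\in S_t(p)$, then Lemma 4 shows that $\rho(w)$, $\rho(p)$ and $\rho(x)$ are comparable, and that $\rho(w)\ge\rho(x)/3$. Apply (7) at $w$ and subtract the expression for $x$:

$$\begin{aligned}z(\phi(w))-x&=\big(I+(I+G_p)^{-1}D^2f(p)\big)(w-p)+o(\rho(w))\\&=G_p(w-p)+o(\rho(w)).\end{aligned}$$

Thus, if $w\in S_t(\phi(x))$ and $|x'-x|\le\gamma\rho(x)/3$, then

$$|x'-z(\phi(w))|\le(t+\gamma+o(1))\rho(w)\le(1-2\gamma)\,r(\phi(w)).\tag{8}$$

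The last inequality holds for all $x\in U_\delta$ and small $\epsilon$, once $\delta$ is small enough. Decreasing $\delta$ further ensures that $B(z(\phi(w)),r(\phi(w)))\subset A$, and that Lemma 3 applies on all balls used below.

Choose a maximal set $\mathcal N\subset U_\delta$ for which the balls $B(x,\gamma\rho(x)/10)$, $x\in\mathcal N$, are disjoint. Since $|\nabla\rho|\le2$, maximality implies that each $x'\in U_\delta$ is within $\gamma\rho(x)/3$ of some $x\in\mathcal N$. Each of the disjoint balls has $\mu$-measure at least

$$(1-o(1))\Big(\frac{\gamma/10}{1+\gamma/5}\Big)^d\ge\Big(\frac\gamma{20}\Big)^d .$$

Hence $|\mathcal N|\le(80d)^d\mathcal J$.

We now apply Rogers' argument. Draw $\lceil8d\log(80d)\mathcal J\rceil$ independent points from the probability measure $\mu/\mathcal J$. A given set $S_t(\phi(x))$, $x\in\mathcal N$, is missed with probability at most $(80d)^{-d}$. Some outcome therefore misses at most $\mathcal J$ of these sets. Add one point from each missed set, and discard the points that lie in none of the sets. By (8), the image of the resulting set under $\phi$ is the required $Y_0$. □

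**Proof of Lemma 7** Translate the coordinates so that $w=0$. Write

$$g=\nabla f(0),\qquad H=D^2f(0),\qquad G=(I+H)^{1/2},\qquad C=(I-H)^{1/2},$$

and abbreviate $u=u(0)$ and $\rho=\rho(0)$. We may assume that $\|H\|\le\theta_1=(1+\theta)/2<1$. Fix $s\in(1,t)$, and put

$$x=-(I+C)^{-1}g,\qquad q(y)=f(0)+\langle g,y\rangle+\tfrac12\langle Hy,y\rangle,\qquad P(y)=f(0)-s^2u+\tfrac12|y-x|^2 .$$

Then $|x|\le\rho$. Also $q(x)=f(0)-\langle(I+C-\frac12H)x,x\rangle\le f(0)$.

With $\operatorname{conv}$ denoting the convex envelope on $\mathbb R^d$, define

$$W=\operatorname{conv}\big(\min\{q,P\}+\tfrac12|\cdot|^2\big)-\tfrac12|\cdot|^2 .$$

We use [13, Theorem 2.3]: if $\varphi$ has a lower semicontinuous convex minorant and satisfies $\varphi(y+h)+\varphi(y-h)-2\varphi(y)\le M|h|^2$ for all $y,h$, then $\operatorname{conv}\varphi$ is continuous and satisfies the same inequality. Our function is bounded below and satisfies this with $M=2$. Together with the convexity of the envelope, we obtain

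$$|W(y+h)+W(y-h)-2W(y)|\le|h|^2,\qquad W\le q,\qquad W(x)\le f(0)-s^2u.\tag{9}$$

We have $W(y)=q(y)$ whenever the tangent plane at $y$ of the convex function $q+\frac12|\cdot|^2$ lies below $P+\frac12|\cdot|^2$. Completing the square as in Lemma 2, this condition reads

$$q(y)+\tfrac12|\nabla q(y)|^2-\tfrac14|x-y-\nabla q(y)|^2\le f(0)-s^2u .$$

We claim that the left side equals

$$f(0)-\tfrac14|G(Cy+x)|^2 .\tag{10}$$

All the matrices are functions of $H$, so it suffices to check this in one eigendirection. There $g=-(1+C)x$ and $C^2=1-H$. In

$$4gy+2Hy^2+2(g+Hy)^2-(x-g-(1+H)y)^2,$$

the coefficients of $y^2$, $xy$ and $x^2$ are

$$H^2-1=-G^2C^2,\qquad-2G^2C,\qquad C^2-2=-G^2 .$$

This proves (10). Hence $W=q$ outside the ellipsoid $E=\{y:|G(Cy+x)|\le s\rho\}$. Since $\|H\|\le\theta_1$, we have $E\subset B(0,O(\rho))$.

Let $\chi$ be a smooth probability density supported in a ball about the origin. Take its radius to be $o(\rho)$, and so small that convolution with $\chi$ changes the value of $W-q$ at $x$ by $o(u)$. Define

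$$f_w=f+\frac1s\,(W-q)*\chi,\qquad E_w=E+\operatorname{supp}\chi .$$

Then $f_w$ is twice continuously differentiable and equals $f$ outside $E_w$. Both $x$ and $E_w$ lie in the interior of $A$. By (9), $\|D^2(W*\chi)\|\le1$. On $E_w$ we therefore have

$$\|D^2f_w\|=\Big\|\frac1sD^2(W*\chi)+\Big(1-\frac1s\Big)H+(D^2f-H)\Big\|\le\frac1s+\Big(1-\frac1s\Big)\theta_1+o(1)\le1 .$$

Thus $f_w\in F_1$. Moreover,

$$f_w(x)=\Big(1-\frac1s\Big)q(x)+\frac1sW(x)+o(u)\le f(0)-su+o(u)<f(0)-u=f^*-\epsilon .$$

Finally, let $y\in E_w$. Since $(I+C)^{-1}H=I-C$,

$$\psi(y)=y-(I+C)^{-1}(g+Hy)+o(\rho)=Cy+x+o(\rho).$$

Hence $|w-\psi(y)|=O(\rho)$ and $|G_{\psi(y)}(w-\psi(y))|\le(s+o(1))\rho\le t\rho(w)$. That is, $w\in S_t(\psi(y))$. □

## References

1. Calvin, J., Gimbutienė, G., Phillips, W.O., Žilinskas, A.: On convergence rate of a rectangular partition based global optimization algorithm. *J. Glob. Optim.* **71**, 165–191 (2018)
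2. Calvin, J.M., Žilinskas, A.: On a global optimization algorithm for bivariate smooth functions. *J. Optim. Theory Appl.* **163**, 528–547 (2014)
3. Evtushenko, Yu.G.: Numerical methods for finding global extrema (case of a non-uniform mesh). *USSR Comput. Math. Math. Phys.* **11**(6), 38–54 (1971)
4. Piyavskii, S.A.: An algorithm for finding the absolute extremum of a function. *USSR Comput. Math. Math. Phys.* **12**(4), 57–67 (1972)
5. Hansen, P., Jaumard, B., Lu, S.-H.: On the number of iterations of Piyavskii's global optimization algorithm. *Math. Oper. Res.* **16**, 334–350 (1991)
6. Bachoc, F., Cesari, T., Gerchinovitz, S.: Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. In: *Advances in Neural Information Processing Systems* 34 (2021). arXiv:2102.01977
7. Zhao, R.: The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986 (2026)
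8. Du, K., Kearfott, R.B.: The cluster problem in multivariate global optimization. *J. Glob. Optim.* **5**, 253–265 (1994)
9. Neumaier, A.: Complete search in continuous global optimization and constraint satisfaction. *Acta Numer.* **13**, 271–369 (2004)
10. Wechsung, A., Schaber, S.D., Barton, P.I.: The cluster problem revisited. *J. Glob. Optim.* **58**, 429–438 (2014)
11. Wells, J.C.: Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differ. Geom.* **8**, 135–152 (1973)
12. Baritompa, W., Cutler, A.: Accelerations for global optimization covering methods using second derivatives. *J. Glob. Optim.* **4**, 329–341 (1994)
13. Azagra, D., Le Gruyer, E., Mudarra, C.: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* **274**, 3003–3032 (2018). arXiv:1706.02235
14. Rogers, C.A.: A note on coverings. *Mathematika* **4**, 1–6 (1957)
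15. Naszódi, M., Nazarov, F., Ryabogin, D.: Fine approximation of convex bodies by polytopes. *Am. J. Math.* **142**, 809–820 (2020). arXiv:1705.01867
16. Waldron, S.: Sharp error estimates for multivariate positive linear operators which reproduce the linear polynomials. In: Chui, C.K., Schumaker, L.L. (eds.) *Approximation Theory IX*, vol. 1, pp. 339–346. Vanderbilt University Press, Nashville (1998)
17. Coxeter, H.S.M., Few, L., Rogers, C.A.: Covering space with equal spheres. *Mathematika* **6**, 147–157 (1959)
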